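# Nonlinear Stability and Critical Timestep Width of a Linearized Scheme for the Phase-Field Crystal Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the time discretization of the Phase Field Crystal (PFC) equation in which the cubic term is replaced by its tangent at the previous iterate. Praetorius and Voigt computed a critical timestep width $\tau^*$ for the linear part of this scheme, and a much larger one after linearization at the mean density. We show that the first limit governs the nonlinear iteration for arbitrary data. If the product of timestep width and mobility stays in a compact subinterval of $(0,\tau^*)$, every Galerkin solution enters a ball whose radius is independent of the initial data and of the mesh. No stabilization or truncation of the cubic term is used, and a second order variant is included. Above $\tau^*$, on large domains and fine meshes, a single step can be arbitrarily large for bounded data of any mean density. For constant mobility and constant timesteps below an explicit smaller limit, an exact balance law gives time-averaged bounds per unit volume. The stability does not come from energy decay: in the space-continuous scheme, one step can increase the energy by an arbitrarily large factor, however small the timestep.

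## 1. Introduction

The PFC model [5] describes crystalline order by a periodic density field that evolves diffusively. Simulations cover long time intervals, so one wants large timesteps and only one linear system per step. Backofen, Rätz and Voigt [2] achieve this by replacing $\psi_{k+1}^3$ with $3\psi_k^2\psi_{k+1}-2\psi_k^3$. Related Taylor linearizations are used for the Cahn–Hilliard equation [8].

Praetorius and Voigt [14] developed a block-preconditioner for the resulting systems. In its Fourier analysis they found that the linear part of the scheme becomes singular at a critical timestep width $\tau^*$. They also found that linearizing the cubic term at the mean density moves this limit, in their example from $2.65$ to $312.25$. Both numbers come from constant coefficient operators. This leaves open which of them, if either, controls the nonlinear iteration. Since the nonlinearity is cubic, one might expect the admissible timestep to shrink with the size of the data.

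Known stability results concern other schemes. The fully implicit Euler method has absorbing sets [6, 16], and convex splitting dissipates the energy [17], but both require nonlinear solvers. For stabilized linear schemes [7, 10], the stabilization parameter is chosen from a bound on the solution. The recent analysis [11] for the PFC equation needs neither a Lipschitz assumption nor a timestep restriction, but its stabilization depends on the initial energy. The linearly implicit Swift–Hohenberg scheme of [18] requires sufficiently small timesteps. Auxiliary variable methods [15] bound a modified energy by its initial value. We know of no earlier result that gives an absorbing ball for the scheme of [2, 14] under a condition independent of the data.

In this paper we prove such a result up to the limit $\tau^*$, and show that this limit cannot be raised uniformly in the domain and the mesh. Testing with $\psi_{k+1}-\frac23\psi_k$ is an instance of the multiplier technique of Nevanlinna and Odeh [13], and our balance law is in the spirit of Dahlquist's G-stability [4] and the S-procedure of control theory. To reach $\tau^*$ we need a further, pointwise argument over several timesteps.

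Sections 2 and 3 introduce the model and the discrete equations. Section 4 proves the existence of the absorbing ball, and Section 5 treats timesteps above $\tau^*$. The balance law is derived in Section 6, and Section 7 examines the energy. Section 8 lists what remains open.

## 2. Modelling

Let $\Omega$ be a bounded connected Lipschitz domain in $\mathbb R^m$, $m\le3$, with natural boundary conditions, or a flat torus of dimension $m\le 3$. For a fixed $r<0$, the Swift–Hohenberg energy and its conserved gradient flow are
$$
F(\psi)=\int_\Omega \tfrac14\psi^4+\tfrac12\big((1+\Delta)\psi\big)^2+\tfrac r2\psi^2,
\qquad
\partial_t\psi=\nabla\cdot\Big(\psi^+\nabla\frac{\delta F}{\delta\psi}\Big).
$$
The mobility is $\psi^+\equiv1$, the PFC2-model of [14], unless stated otherwise. The mean density $\bar\psi$ is conserved, and we write $\psi=\bar\psi+\phi$.

## 3. Discrete equations

Let $V\subset H^1(\Omega)$ be any finite-dimensional space containing the constants, e.g. Lagrange elements of any degree on any conforming mesh. All integrals are evaluated exactly. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and $V^0$ for the functions in $V$ with mean zero. The $L^2$ projections onto $V$ and $V^0$ are $P$ and $P_0$.

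Define $\Lambda:V\to V$ by $(\Lambda u,\chi)=(\nabla u,\nabla\chi)$. In terms of mass and stiffness matrices, $\Lambda=\mathbf M^{-1}\mathbf K$. Put
$$
\lambda(x)=(1-x)^2+r,\qquad L=\lambda(\Lambda),\qquad F(\psi)=\tfrac12(L\psi,\psi)+\tfrac14\|\psi\|_{L^4}^4\quad(\psi\in V).
$$
We use the inner products
$$
(u,\chi)_*=(Lu,\chi)+(1-r)(u,\chi)\ \text{ on }V,\qquad (u,\chi)_{-1}=(\Lambda^{-1}u,\chi)\ \text{ on }V^0 .
$$
Thus $\|u\|_*^2=\|u\|^2+\|(1-\Lambda)u\|^2$ is a discrete $H^2$ norm. Since $x\le2+2(1-x)^2$, the Sobolev and Poincaré inequalities give
$$
\|u\|_{L^4}\le C\|u\|_*,\qquad \|u\|_{-1}\le C\|u\|\qquad(u\in V^0),\tag{1}
$$
with $C$ depending only on $\Omega$.

### 3.1. Linearized time-discretization

With $v_k=\psi_{k+1}-\psi_k$, we consider the schemes
$$
\begin{aligned}
&\mu_{k+1}=L\psi_{k+1}+P(3\psi_k^2\psi_{k+1}-2\psi_k^3),\\
&(v_k-\theta_kv_{k-1},\chi)+(\kappa_k\nabla\mu_{k+1},\nabla\chi)=0\qquad\forall\chi\in V.
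\end{aligned}\tag{2}
$$
Here $\theta_k\in\mathbb R$, and $\kappa_k$ is a bounded function with a positive lower bound. The starting values $\psi_{-1},\psi_0\in V$ have mean $\bar\psi$. Two cases are of main interest.

- **Euler:** $\theta_k=0$ and $\kappa_k=\tau_k\psi_k^+$. This is the scheme of [14, Section 3] with $\omega=-\Lambda\psi$ eliminated. We set $\psi_{-1}=\psi_0$.
- **BDF2:** $\theta_k=\frac13$ and $\kappa_k=\frac23\tau$. The linearization error is $v_k^2(\psi_{k+1}+2\psi_k)$, so this scheme is consistent of second order. Its matrix is that of an Euler step of width $\frac23\tau$.

Testing with $\chi=1$ shows that the mean is conserved. Define $\Lambda_k$ on $V^0$ by $(\Lambda_ku,\chi)=(\kappa_k\nabla u,\nabla\chi)$, and put $\langle u,\chi\rangle_k=(\Lambda_k^{-1}u,\chi)$. With
$$
w_k:=\phi_{k+1}-\tfrac23\phi_k\in V^0,
$$
the scheme (2) is equivalent to
$$
\langle v_k-\theta_kv_{k-1},\chi\rangle_k+(L\phi_{k+1},\chi)+\big(\psi_k^2(3w_k+\bar\psi),\chi\big)=0\qquad\forall\chi\in V^0.\tag{3}
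$$

### 3.2. Critical timestep width

The critical timestep width of [14, Section 6.1] is
$$
\tau^*=\tau^*(r)=\Big(\max_{x>0}\,\big(-x\lambda(x)\big)\Big)^{-1}=\frac{27}{2(\sqrt\alpha-1)(\sqrt\alpha+2)^2},\qquad\alpha=1-3r .
$$
The modified limit of [14] is $\tau^*(r+3\bar\psi^2)$, read as $\infty$ if $r+3\bar\psi^2\ge0$.

For $\tau_+<\tau^*$, the function $(\tau_+x)^{-1}+\lambda(x)$ is positive on $(0,\infty)$. By its behaviour at $0$ and $\infty$, it is at least $c\,(1+(1-x)^2)$ for some $c>0$. If $\kappa_k\le\tau_+$, then $\Lambda_k\le\tau_+\Lambda$, and hence
$$
\langle u,u\rangle_k+(Lu,u)\ge c\|u\|_*^2\qquad\forall u\in V^0.\tag{4}
$$
The linearized term adds the nonnegative form $3\|\psi_ku\|^2$. Therefore (3) is uniquely solvable for every $\psi_k$.

## 4. Stability below the critical timestep width

**Theorem 1.** *Let $0<\tau_-\le\tau_+<\tau^*$, $\Theta\ge0$ and $\frac23<\rho<1$. Assume that $\tau_-\le\kappa_k\le\tau_+$ in $\Omega$ and $|\theta_k|\le\Theta$ for all $k$. Then every solution of (2) satisfies*
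$$
\|\phi_k\|_*\le C\rho^k\big(\|\phi_0\|_*+\|\phi_{-1}\|\big)+C\qquad(k\ge0).
$$
*The constant $C$ depends only on $r,\bar\psi,\Omega,\tau_\pm,\Theta$ and $\rho$. It is independent of $V$ and of the starting values.*

The theorem covers the Euler scheme for $\tau<\tau^*$ and BDF2 for $\tau<\frac32\tau^*$. Within the stated bounds, timesteps and mobilities may vary arbitrarily and may depend on the iterates.

The idea of the proof is as follows. At large amplitude, (3) forces the product $\phi_kw_k$ to be comparatively small. So at each point, either $\phi$ is multiplied by $\frac23$, or $\phi_k$ is almost zero and $\phi_{k+1}$ is unrestricted. The second alternative can increase the norm considerably. However, a nonzero value that is repeatedly multiplied by $\frac23$ does not return to zero within a fixed number of steps. Hence the $w_k$ of different steps have almost disjoint supports, and most steps must contract.

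In this section, $C$ has the dependencies stated in Theorem 1. Constants $C_n$ may also depend on an integer $n$.

### 4.1. Estimates for one timestep

Fix $q$ with $\frac49<q<\rho^2$, and put
$$
E_k=1+\|\phi_k\|_*^2+\beta\|\phi_k\|^2+\|\phi_{k-1}\|^2,\qquad\beta=\frac{1+\bar\psi^2/6}{q-4/9}.
$$

**Lemma 1.** *For all $k\ge0$,*
$$
\|w_k\|_*^2+\|\phi_kw_k\|^2\le CE_k,\tag{5}
$$
$$
E_{k+1}\le qE_k+CE_k^{1/2}\|w_k\|+C.\tag{6}
$$
*In particular, $E_{k+1}\le\Gamma E_k$ for a constant $\Gamma\ge1$.*

*Proof.* Write $w=w_k$. From $\kappa_k\ge\tau_-$ and (1) we have $|\langle u,\chi\rangle_k|\le C\|u\|\|\chi\|$. Test (3) with $w$, and insert $\phi_{k+1}=w+\frac23\phi_k$ and $v_k=w-\frac13\phi_k$:
$$
\langle w,w\rangle_k+(Lw,w)+3\|\psi_kw\|^2=\langle\tfrac13\phi_k+\theta_kv_{k-1},w\rangle_k-\tfrac23(L\phi_k,w)-\bar\psi(\psi_k,\psi_kw).
$$
The right-hand side is at most $CE_k^{1/2}(\|w\|_*+\|\psi_kw\|)$. Together with (4) and $\phi_kw=\psi_kw-\bar\psi w$, this proves (5). It follows that $\|\phi_{k+1}\|_*^2\le CE_k$.

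Now use the same test function, but write $(L\cdot,\cdot)=(\cdot,\cdot)_*-(1-r)(\cdot,\cdot)$. Since $(3w+\bar\psi)w\ge-\bar\psi^2/12$ pointwise, we obtain
$$
(\phi_{k+1},w)_*\le CE_k^{1/2}\|w\|+\tfrac{\bar\psi^2}{12}\|\psi_k\|^2.
$$
The left-hand side is at least $\frac12\|\phi_{k+1}\|_*^2-\frac29\|\phi_k\|_*^2$. Hence
$$
\|\phi_{k+1}\|_*^2\le\tfrac49\|\phi_k\|_*^2+\tfrac{\bar\psi^2}{6}\|\phi_k\|^2+CE_k^{1/2}\|w\|+C.
$$
Expanding the square gives, in addition,
$$
\|\phi_{k+1}\|^2\le\tfrac49\|\phi_k\|^2+CE_k^{1/2}\|w\|.
$$
Add $\beta$ times this inequality to the previous one. The coefficient of $\|\phi_k\|^2$ in the resulting bound for $E_{k+1}$ is $\frac{\bar\psi^2}6+\frac49\beta+1=q\beta$. This proves (6). The last claim follows from (5), (6) and $E_k\ge1$. ∎

### 4.2. Estimates over several timesteps

Define the nonnegative functions $W_j=|w_j|/E_j^{1/2}$.

**Lemma 2.** *Let $n\ge1$, $M\ge1$ and $J=\{k,\dots,k+n-1\}$. If $\rho^{2n}M\le E_j\le\Gamma^nM$ for all $j\in J$, then*
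$$
\sum_{j\in J}\|W_j\|^2\le C\sqrt n+C_nM^{-1/4}.
$$

*Proof.* Put $e_j=(\frac32|\phi_jw_j|)^{1/2}$. By (5),
$$
\|e_j\|^2=\tfrac32\|\phi_jw_j\|_{L^1}\le C_nM^{1/2}\qquad(j\in J).
$$
The identity $\frac23\phi_j^2=\phi_j\phi_{j+1}-\phi_jw_j$ gives $|\phi_j|^2\le\frac32|\phi_{j+1}||\phi_j|+e_j^2$. Therefore, pointwise,
$$
|\phi_j|\le\tfrac32|\phi_{j+1}|+e_j.
$$
Let $i<j$ be in $J$. Iterating this inequality up to the index $j$ yields
$$
|w_i|\le|\phi_{i+1}|+|\phi_i|\le C_n\Big(|\phi_j|+\sum_{\nu=i}^{j-1}e_\nu\Big).
$$
Multiply by $|w_j|$ and integrate:
$$
\int_\Omega|w_iw_j|\le C_n\Big(\|\phi_jw_j\|_{L^1}+\sum_{\nu=i}^{j-1}\|e_\nu\|\|w_j\|\Big)\le C_nM^{3/4}.
$$
By the lower bound on $E_i$ and $E_j$, we get $\int_\Omega W_iW_j\le C_nM^{-1/4}$.

At each point, every $W_j^2$ except the largest is bounded by $W_j\max_iW_i$. Thus
$$
\sum_{j\in J}W_j^2\le\Big(\sum_{j\in J}W_j^4\Big)^{1/2}+\sum_{i,j\in J,\ i\ne j}W_iW_j.
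$$
By (1) and (5), $\|W_j\|_{L^4}\le C$. The integral of the first term on the right is therefore at most $|\Omega|^{1/2}(Cn)^{1/2}$, and that of the second is at most $C_nM^{-1/4}$. ∎

### 4.3. The absorbing ball

*Proof of Theorem 1.* We claim that there are $n$ and $R$ such that
$$
E_k\ge R\quad\Longrightarrow\quad E_{k+j}<\rho^{2j}E_k\ \text{ for some }j\in\{1,\dots,n\}.\tag{7}
$$
Let $n$ be arbitrary for the moment. Put $M=E_k$, and suppose that $E_{k+j}\ge\rho^{2j}M$ for $j=1,\dots,n$. Then Lemma 2 applies. If $M$ exceeds a threshold $R_n$, the Cauchy–Schwarz inequality gives
$$
\sum_{j\in J}\|W_j\|\le Cn^{3/4},\qquad\sum_{j\in J}E_j^{-1}\le1.
$$
By (6),
$$
E_{k+n}\le M\prod_{j\in J}\big(q+C\|W_j\|+CE_j^{-1}\big)\le Mq^n\exp(Cn^{3/4}),
$$
where $C$ is independent of $n$. Since $q<\rho^2$, we can fix $n$ with $q^n\exp(Cn^{3/4})<\rho^{2n}$. This contradicts the supposition and proves (7) with $R=R_n$.

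Define indices $k_0=0<k_1<\cdots$ as follows. If $E_{k_i}\ge R$, let $k_{i+1}=k_i+j$ with $j$ from (7). Otherwise let $k_{i+1}=k_i+1$. By induction,
$$
E_{k_i}\le\max\{\rho^{2k_i}E_0,\ \Gamma R\}.
$$
Consecutive indices differ by at most $n$. Hence $E_k\le\Gamma^n\max\{\rho^{2(k-n)}E_0,\ \Gamma R\}$ for all $k$. ∎

**Remark 1.** The rate $\frac23$ cannot be improved. Fix $V$, take $\Phi\in V^0$ nonzero almost everywhere, and let $\phi_{-1}=\phi_0=A\Phi$ with $A\to\infty$. Since $\|\Phi\,\cdot\|$ is a norm on $V$, (5) gives inductively $w_k=O(1)$ and $\phi_k/A\to(\frac23)^k\Phi$ for each fixed $k$.

**Remark 2.** The linearization is essential. If $\psi_k^3$ is taken explicitly, then $(\psi_k^3,\phi_k)\ge c\|\phi_k\|^4-C$ implies $\|\phi_{k+1}\|\ge c_{V,\tau}\|\phi_k\|^3$ for large $\phi_k$. That scheme diverges for large data at every $\tau<\tau^*$.

**Remark 3.** The proof applies to any nonconstant real polynomial $\lambda$ with positive leading coefficient. Replace $1-r$ by a constant $c_0$ with $\lambda+c_0\ge1$ on $[0,\infty)$, and define $\tau^*$ by the same maximum, with $\tau^*=\infty$ if $\lambda\ge0$ there. This covers higher order PFC models. For the Cahn–Hilliard equation, $\lambda(x)=\varepsilon^2x-1$, it gives an absorbing ball in $H^1$ for $\tau<4\varepsilon^2$.

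## 5. Instability above the critical timestep width

Near the constant state, the term $3\psi_k^2$ helps. It gives no help in a region where $\psi_k$ vanishes, and such a region is compatible with any mean density.

**Theorem 2.** *Let $\tau_+>\tau^*$ and $\bar\psi\in\mathbb R$. There is a radius $\ell_0$ with the following property. Let $\Omega$ be a polyhedral domain or torus containing a ball of radius $\ell_0$. Let $V$ be a Lagrange space of fixed degree on a sufficiently fine mesh from a shape-regular family. Then there are $\tau_c\in[\tau^*,\tau_+)$ and $\psi_0\in V$, with mean $\bar\psi$ and $\|\psi_0\|_{L^\infty}\le2|\bar\psi|+1$, such that the Euler step satisfies*
$$
\|\psi_1\|\to\infty\qquad\text{as }\tau\to\tau_c.
$$

Taking $\psi_{-1}=\psi_0$ gives the same statement for BDF2 above $\frac32\tau^*$.

*Proof.* We construct two states with the same system matrix, and show that the right-hand side of at least one of them excites a singular mode.

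*Step 1: a wave packet.* Let $x_*$ maximize $-x\lambda(x)$, and fix a nonzero $g\in C_c^\infty(B_1)$. Put
$$
\eta(y)=\cos(\sqrt{x_*}\,y_1)\,g(y/\ell),\qquad u=\Delta\eta.
$$
As $\ell\to\infty$,
$$
\frac{\|(1+\Delta)u\|^2+r\|u\|^2}{\|\nabla\eta\|^2}\to x_*\lambda(x_*)=-\frac1{\tau^*}.
$$
Fix $\ell$ so that this quotient is less than $-1/\tau_+$, and set $\ell_0=9\ell$. We may assume $B_{\ell_0}\subset\Omega$.

Let $u_h\in V^0$ be the Ritz projection of $u$. As $h\to0$, we have $u_h\to u$ in $H^1$, $\Lambda u_h=-P\Delta u\to-\Delta u$ in $L^2$, and $\|u_h\|_{-1}\to\|\nabla\eta\|$. Thus there is a $\gamma>0$ such that, for small $h$,
$$
(Lu_h,u_h)+\tau_+^{-1}\|u_h\|_{-1}^2\le-2\gamma.\tag{8}
$$

*Step 2: two states.* Choose $\tilde u_h\in V^0$, supported in $B_{3\ell/2}$, with $\tilde u_h\to u$ uniformly. To do so, interpolate $u$ and correct the mean by a multiple of an interpolated bump function.

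Let $\zeta_h$ interpolate a smooth function with values in $[0,1]$ that vanishes on $B_{2\ell}$ and equals $1$ outside $B_{3\ell}$. Denote the mean of $\zeta_h$ by $\bar\zeta_h$, and define
$$
\psi^{(\pm)}=\bar\psi\,\zeta_h/\bar\zeta_h\pm\epsilon\tilde u_h.
$$
For small $h$ and $\epsilon$, both states have the required mean and bound, and $\zeta_h\tilde u_h=0$. In particular, they have the same square. They therefore define the same operator
$$
H=P_0\big(L+3(\psi^{(\pm)})^2\big)\quad\text{on }V^0.
$$
The operator $T=\Lambda H$ is self-adjoint for $(\cdot,\cdot)_{-1}$, and $T\ge-1/\tau^*$. The Euler step from $\psi^{(\pm)}$ reads
$$
(1+\tau T)v_0=-\tau\Lambda f^\pm,\qquad f^\pm=P_0\big(L\psi^{(\pm)}+(\psi^{(\pm)})^3\big).\tag{9}
$$

*Step 3: a pole.* Let $\Pi$ be the spectral projection of $T$ for the eigenvalues less than $-1/\tau_+$. As $h\to0$, we have $\|\psi^{(\pm)}u_h\|\to\epsilon\|u\|_{L^4}^2$, uniformly for $\epsilon\le1$. So for all small $h$ and $\epsilon$, (8) gives
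$$
-\gamma\ge(Hu_h,u_h)+\tau_+^{-1}\|u_h\|_{-1}^2\ge-\frac1{\tau^*}\|\Pi u_h\|_{-1}^2.
$$
Since $\|u_h-\tilde u_h\|_{-1}\to0$, it follows that $\|\Pi T\tilde u_h\|_{-1}\ge c>0$, with $c$ independent of small $h$ and $\epsilon$. By the disjointness of the supports,
$$
\Lambda(f^+-f^-)=2\epsilon\big(T\tilde u_h-2\epsilon^2\Lambda P_0\tilde u_h^3\big).
$$
Fix $h$ and then take $\epsilon$ small enough. Then $\Pi\Lambda(f^+-f^-)\ne0$. For one of the two signs, $\Lambda f^\pm$ thus has a nonzero component in an eigenspace of $T$ with eigenvalue $-1/\tau_c$, where $\tau^*\le\tau_c<\tau_+$. By (9), $v_0$ has a pole at $\tau_c$. ∎

## 6. A balance law for constant timesteps

The constant in Theorem 1 depends on $\Omega$ and $\tau_-$. For constant timesteps and mobility one, we now obtain a dissipation inequality whose constants depend on neither. It holds below the limit
$$
\tau^\flat:=2\,\tau^*\!\big(2r-\tfrac3{10}\bar\psi^2\big).
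$$
The table evaluates the closed formulas for parameter sets used in [14].

| $r$ | $\bar\psi$ | $\tau^\flat$ | $\tau^*$ | modified limit of [14] |
|---|---|---|---|---|
| $-0.35$ | $-0.34$ | $2.38$ | $2.65$ | $312.25$ |
| $-0.35$ | $-0.35$ | $2.37$ | $2.65$ | $\infty$ |
| $-0.30$ | $-0.34$ | $2.79$ | $3.13$ | $\infty$ |

The condition $\tau_+<\tau^\flat$ says precisely that there is a number $s$ with
$$
-r+\tfrac14\bar\psi^2<s<\min_{x>0}\Big(\frac2{\tau_+x}+\lambda(x)\Big)-\tfrac1{20}\bar\psi^2.
$$
Fix the midpoint of this interval as $s$. For $0<\tau\le\tau_+$ define
$$
a(x)=\lambda(x)+s-\tfrac14\bar\psi^2,\qquad b(x)=\frac2{\tau x}+\lambda(x)-s-\tfrac1{20}\bar\psi^2,\qquad p=\tfrac56a+\tfrac16b+\tfrac3{10}\bar\psi^2.
$$
These functions are positive. Positivity of $a+b$ shows that $\tau_+<\tau^*$, so the schemes below are solvable. We write $a[u]=(a(\Lambda)u,u)$, and similarly for $b$ and $p$.

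**Theorem 3.** *Let $\tau_+<\tau^\flat$.*

*(a) For the Euler scheme with constant $\tau\le\tau_+$, and with $\sigma_k=\frac12(\phi_{k+1}+\phi_k)$,*
$$
\tfrac12p[\phi_{k+1}]-\tfrac12p[\phi_k]+\tfrac13a[\sigma_k]+\tfrac5{12}b[v_k]+\tfrac1{12}\big\|\psi_k(6w_k+\bar\psi)-s\big\|^2=\frac{(s-\bar\psi^2)^2}{12}|\Omega|.\tag{10}
$$

*(b) For this scheme, put $Z_k=\|\phi_k\|_{-1}^2+\tau\|\phi_k\|_*^2$. For BDF2 with constant $\tau\le\frac45\tau_+$, add $\|v_{k-1}\|_{-1}^2$ to $Z_k$. In both cases there are numbers $Y_k$ with $cZ_k\le Y_k\le CZ_k$ and*
$$
Y_{k+1}-Y_k+c\big(\tau\|\phi_{k+1}\|_*^2+\|v_k\|_{-1}^2\big)\le C\tau|\Omega|.\tag{11}
$$
*The constants $c,C>0$ depend only on $r,\bar\psi$ and $\tau_+$. In particular,*
$$
\frac1n\sum_{k=1}^n\|\phi_k\|_*^2\le C|\Omega|+\frac{CZ_0}{n\tau}.
$$

*Proof.* (a) Test (3) with $w_k$. Since $w_k$ and $\phi_k$ have mean zero, completing the square gives
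$$
\big(\psi_k^2(3w_k+\bar\psi),w_k\big)=\tfrac1{12}\|\psi_k(6w_k+\bar\psi)-s\|^2+s(\phi_k,w_k)-\tfrac{\bar\psi^2}{12}\|\phi_k\|^2-\tfrac{(s-\bar\psi^2)^2}{12}|\Omega|.
$$
The remaining quadratic terms are diagonal in an eigenbasis of $\Lambda$. For an eigenvalue $x$, denote the coefficients of $\sigma_k$ and $v_k$ by $\sigma$ and $v$. Those of $\phi_{k+1}$, $\phi_k$ and $w_k$ are $\sigma+\frac v2$, $\sigma-\frac v2$ and $\frac13\sigma+\frac56v$. Expanding, we find
$$
\Big(\frac v{\tau x}+\lambda(x)\big(\sigma+\tfrac v2\big)+s\big(\sigma-\tfrac v2\big)\Big)\big(\tfrac13\sigma+\tfrac56v\big)-\tfrac{\bar\psi^2}{12}\big(\sigma-\tfrac v2\big)^2=\tfrac13a\sigma^2+\tfrac5{12}bv^2+p\,\sigma v.
$$
Now $2\sigma v=(\sigma+\frac v2)^2-(\sigma-\frac v2)^2$, and summing over the modes gives (10).

(b) Uniformly for $\tau\le\tau_+$, the function $a$ is comparable to $1+(1-x)^2$. The functions $b$ and $p$ are comparable to $(\tau x)^{-1}+1+(1-x)^2$. For the Euler scheme, (11) thus follows from (10) with $Y_k=\frac\tau2p[\phi_k]$.

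For BDF2, put $d_k=v_k-v_{k-1}$. The time derivative term in (3) is
$$
\frac1\tau\big(v_k+\tfrac12d_k,w_k\big)_{-1}=\frac4{5\tau}(v_k,w_k)_{-1}+\frac1\tau\big(\tfrac15v_k+\tfrac12d_k,w_k\big)_{-1}.
$$
The first part is the Euler term for the timestep $\frac54\tau$. For the second part, expansion gives
$$
\big(\tfrac15v_k+\tfrac12d_k,w_k\big)_{-1}=G_{k+1}-G_k+\tfrac14\|d_k\|_{-1}^2,
$$
where
$$
G_k=\tfrac1{30}\|\phi_k\|_{-1}^2+\tfrac16(\phi_k,v_{k-1})_{-1}+\tfrac14\|v_{k-1}\|_{-1}^2.
$$
This form is positive definite, because $\frac1{36}<\frac1{30}$. Hence (11) holds with $Y_k=\frac\tau2p[\phi_k]+G_k$, where $p$ is taken for the timestep $\frac54\tau$. The last claim follows by summation. ∎

## 7. Behaviour of the energy

### 7.1. Increase in a single timestep

The results above cannot be obtained from monotonicity of $F$ under a timestep condition that is independent of the data. We show this for the space-continuous Euler scheme, in which $\Lambda=-\Delta$ and $P$ is the identity. By (4) and the Lax–Milgram lemma, that scheme is uniquely solvable in $H^2$ for $\tau<\tau^*$.

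**Proposition 1.** *Let $\Omega$ be a rectangular torus, $\bar\psi\in\mathbb R$ and $0<\tau<\tau^*$. There are smooth data $\psi_0$ with mean $\bar\psi$ and $F(\psi_0)>0$ for which the space-continuous Euler step makes $F(\psi_1)/F(\psi_0)$ arbitrarily large.*

*Proof.* Choose $\varphi\in C_c^\infty(-1,1)$ with $\int\varphi=0$ and $\int\varphi^3\ne0$. Let
$$
\psi_0=\bar\psi+\delta^{-2}\varphi(y_1/\delta).
$$
As $\delta\to0$, $F(\psi_0)$ is of exact order $\delta^{-7}$. By uniqueness, $\psi_1$ depends only on $y_1$.

Suppose that $F(\psi_1)=O(\delta^{-7})$ along a sequence $\delta\to0$, and put $U_\delta(z)=\delta^2\psi_1(\delta z)$. We have $F(\psi)\ge c(\|\psi\|_{L^4}^4+\|\psi\|_*^2)-C$. So, over one period, $U_\delta$ is bounded in $L^4$ and $U_\delta''$ is bounded in $L^2$. A subsequence converges locally uniformly to some $U\in L^4(\mathbb R)$ with $U''\in L^2(\mathbb R)$.

With $\varphi_\delta=\varphi+\delta^2\bar\psi$, the scheme reads
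$$
\frac{\delta^6}\tau(U_\delta-\varphi_\delta)=\Big(U_\delta''''+2\delta^2U_\delta''+(1+r)\delta^4U_\delta+\varphi_\delta^2(3U_\delta-2\varphi_\delta)\Big)''.
$$
In the limit, $U''''+\varphi^2(3U-2\varphi)$ is therefore an affine function. On each half-line $\pm z>1$, $U$ is a polynomial in $L^4$, and so it vanishes there. Hence the affine function is zero.

Testing the limit equation with $1$ and with $U$ gives
$$
2\int\varphi^3=3\int\varphi^2U,\qquad\int(U'')^2\le\frac13\int\varphi^4.
$$
Since $U$ is supported in $[-1,1]$, it follows that
$$
\Big|\int\varphi^3\Big|\le C\Big(\int\varphi^2\Big)\Big(\int\varphi^4\Big)^{1/2}
$$
with an absolute constant $C$. This is false if $\varphi$ is replaced by a sufficiently small multiple of itself. For that choice, $F(\psi_1)/F(\psi_0)\to\infty$. ∎

### 7.2. Decay after an initial phase

We return to the Galerkin scheme. For small timesteps, an increase of the energy is confined to an initial phase.

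**Theorem 4.** *There are $\tau_0>0$, $F_*$ and $C$, depending only on $r,\bar\psi$ and $\Omega$, with the following property. For every $V$, every $\psi_0\in V$ with mean $\bar\psi$, and every constant $\tau\le\tau_0$, the Euler scheme satisfies*
$$
F(\psi_k)\le F_*,\qquad F(\psi_{k+1})\le F(\psi_k)-\frac1{2\tau}\|v_k\|_{-1}^2\tag{12}
$$
*whenever $k\tau\ge C\log(2+Z_0)$. Moreover, $\psi_k$ converges to a critical point of $F$ on $\bar\psi+V^0$.*

*Proof.* Let $\tau_0\le\min\{1,\tau^\flat/2\}$, and apply Theorem 3 with $\tau_+=\tau^\flat/2$. By (1) and (11),
$$
(1+c\tau)Y_{k+1}\le Y_k+C\tau.
$$
Hence $Y_k\le C$ once $k\tau\ge C\log(2+Z_0)$. Summing (11) over the next $\lceil1/\tau\rceil$ steps gives an index $j$ with $\|\phi_j\|_*\le C$. By (1), $F(\psi_j)\le F_*$ for a suitable constant $F_*$.

Suppose now that $F(\psi_k)\le F_*$, and write $\psi=\psi_k$ and $v=v_k$. Then $\|\psi\|_*+\|\psi\|_{L^4}\le C$. Testing (3) with $v$ gives
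$$
\tau^{-1}\|v\|_{-1}^2+(Lv,v)+3\|\psi v\|^2=-(L\psi+\psi^3,v).\tag{13}
$$
Since $|(\psi^3,v)|\le3\|\psi v\|^2+\frac1{12}\|\psi\|_{L^4}^4$, estimate (4) yields $\|v\|_*\le C$. By the Sobolev inequality,
$$
\|v\|_{L^4}^4\le C\|\nabla v\|^4\le C'(\Lambda v,v),
$$
where $C'$ is independent of $\tau$ and $V$. Expanding $F$ and using (13), we obtain
$$
F(\psi+v)-F(\psi)=-\tau^{-1}\|v\|_{-1}^2-\tfrac12(Lv,v)+\int_\Omega\big(-\tfrac32\psi^2v^2+\psi v^3+\tfrac14v^4\big).
$$
The integrand is at most $\frac5{12}v^4$. Reduce $\tau_0$ so that $(\tau_0x)^{-1}+\lambda(x)\ge C'x$ for all $x>0$. Then the second inequality in (12) holds at step $k$. By induction, (12) holds for all $k\ge j$.

For convergence we use [1, Theorem 3.2]. It states that a bounded sequence in a finite-dimensional space converges if, for a real analytic $F$, some $c>0$ and all large $k$,
$$
F(\psi_k)-F(\psi_{k+1})\ge c\|\nabla F(\psi_k)\|\|\psi_{k+1}-\psi_k\|,
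$$
and $F(\psi_{k+1})=F(\psi_k)$ implies $\psi_{k+1}=\psi_k$. This argument was applied to the fully implicit Euler scheme in [12].

Here $F$ is a polynomial on $\bar\psi+V^0$, and the iterates are bounded. By (3), its gradient satisfies $\|\nabla F(\psi_k)\|\le C_{V,\tau}\|v_k\|$ for large $k$. Thus (12) gives both hypotheses. Since $v_k\to0$, the limit is a critical point. ∎

**Remark 4.** Combine Theorem 4 for $\tau\le\tau_0$ with Theorem 1 for $\tau\ge\tau_0$. For every $\tau_+<\tau^*$, the Euler scheme then satisfies
$$
\limsup_{k\to\infty}\|\phi_k\|_*\le C(r,\bar\psi,\Omega,\tau_+)
$$
for all constant $\tau\in(0,\tau_+]$, all spaces $V$ and all initial data with mean $\bar\psi$.

## 8. Conclusion and outlook

The critical timestep width that appears in the Fourier analysis of [14] is also the threshold of the nonlinear iteration. Below it, the linearized Euler scheme has an absorbing ball independent of the data and the mesh. Above it, on large domains and fine meshes, even one step admits no such bound. The larger limit obtained from the mean density describes the constant state and does not extend to all states with that mean. Our counterexample is a worst case, and it does not conflict with the successful use of larger timesteps in [14].

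Several questions remain. Between $\tau^\flat$ and $\tau^*$ we have no bound proportional to $|\Omega|$. Convergence to equilibrium is proved only for $\tau\le\tau_0$. A density-dependent mobility is covered only while it satisfies the bounds of Theorem 1, which we have not verified for the degenerate PFC1-model. Finally, the later stages of multistage Rosenbrock methods [9], such as the one used in [14], evaluate the cubic term at a state different from the one in the Jacobian. Our test function does not apply to them. Whether their error control, in the form used for phase-field models [3], restores a comparable bound is open.
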